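\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
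\allowdisplaybreaks

\begin{document}

\title{\bf\Large At Which Times Does Bellman's Principle Hold for Controlled
Conditional Mean-field FBSDEs with Regime Switching?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider controlled conditional mean-field forward-backward stochastic differential
equations (FBSDEs) whose common noise is a finite Markov chain. We ask at which stopping
times of the chain an optimal, or nearly optimal, control still minimizes some weighted
average of the remaining individual costs. For a Lipschitz driver $g(y,z)$ we prove that this
holds for all state dimensions and coefficients if and only if $g$ is concave or the stopping
time, whenever it lies in $(0,T)$, is a time at which the regime switches. For bounded costs,
the regret of an optimal control between switches is at most a constant times the square root
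of the age of the current regime, and the exponent is sharp. For bounded Lipschitz costs and
bounded controls that enter continuously, we derive an exact dynamic programming equation
from one switch to the next and show that the value function is its only bounded solution.
Neither the dynamics nor the control domain has to be convex, and no randomization is added
to the model.

\medskip
\noindent{\bf Key words:} Regime switching, conditional mean-field FBSDE, recursive utility,
time consistency, Pareto weight, dynamic programming.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49L20, 60J27.

\section{Introduction}

Fix $T>0$. Let $W$ be a one-dimensional Brownian motion and let $\alpha$ be an independent
Markov chain on a finite set $\mathcal I$, with generator $\Lambda=(\lambda_{ij})$ and
deterministic initial state $i_0$. Put $\lambda_i=-\lambda_{ii}$ and $\lambda=\max_i\lambda_i$.
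We write $\FF=(\sF_t)$, $\FF^\alpha=(\sF^\alpha_t)$ and $\FF^W=(\sF^W_t)$ for the augmented
filtrations of $(W,\alpha)$, $\alpha$ and $W$. With
$\widehat X(t)=\E[X(t)|\sF^\alpha_{t-}]$, the control system is
\begin{equation}\label{X}
\left\{\begin{aligned}
dX^v(t)&=b(t,X^v(t),\widehat X^v(t),v(t),\alpha(t-))dt
 +\sigma(t,X^v(t),\widehat X^v(t),v(t),\alpha(t-))dW(t),\\
X^v(0)&=x_0\in\R^d,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{Y}
\left\{\begin{aligned}
-dY^v(t)&=f(t,X^v(t),\widehat X^v(t),Y^v(t),Z^v(t),v(t),\alpha(t-))dt-Z^v(t)dW(t)-dM^v(t),\\
Y^v(T)&=\Phi(X^v(T),\widehat X^v(T),\alpha(T)),
\end{aligned}\right.
\end{equation}
where $M^v$ is a martingale orthogonal to $W$. The cost to be minimized is
\[
J(v)=Y^v(0).
\]
This is the problem of Hao, Wen and Xiong \cite{HWX}, who take $d=1$ and write \eqref{Y}
without $M^v$. Whenever their equation has an adapted solution, it is ours with $M^v=0$. In
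general $M^v$ is needed, for instance when $f=0$ and the terminal value is a nondegenerate
function of $\alpha(T)$. Our purpose is to determine the times at which Bellman's principle
of optimality holds for this problem.

The question is easiest to explain in terms of a population. Equation \eqref{X} describes
many particles with independent Brownian motions and a common regime (see \cite{NYH}). At a
stopping time $\tau$ of $\FF^\alpha$, and given the regime history, $Y^v(\tau)$ is the profile
of remaining costs across the population. Without the mean-field term, an optimal control
minimizes the remaining cost of each particle (Peng \cite{Peng}). If $f$ does not depend on
$(y,z)$, it minimizes the average $\E[Y^v(\tau)|\sF^\alpha_\tau]$ (compare \cite{PW,DPT}).
When both features are present, neither statement is true in general. It is then natural to
ask whether an optimal control minimizes at least some weighted average
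\begin{equation}\label{avg}
\E[\gamma Y^v(\tau)|\sF^\alpha_\tau],\qquad \gamma\ge0,\quad \E[\gamma|\sF^\alpha_\tau]=1 .
\end{equation}
If it does not, every planner who reconsiders the plan at time $\tau$ with a criterion of this
form will abandon it.

We now recall earlier work. The global maximum principle of \cite{HWX} builds on Hu \cite{Hu}
for recursive utilities and on Nguyen, Yin and Nguyen \cite{NYN} for regime switching. It
tests a control against changes that last for a short time. The time inconsistency of
controlled FBSDEs is well known. Wang, Yong and Zhou \cite{WYZ} replace optimal controls by
equilibria. Karnam, Ma and Zhang \cite{KMZ} keep the original value and look for a dynamic
criterion that restores consistency, which they construct in a linear case. For mean-field
FBSDEs, Huang \cite{Huang} characterizes a flow property, notes that it typically fails, and
derives dynamic programming when it holds. Delarue and Lavigne \cite{DL} study a related
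min-max mean-field problem under convexity and concavity assumptions.

Stochastic weights as in \eqref{avg} come from the theory of efficient allocations with
recursive utility; see Duffie, Geoffard and Skiadas \cite{DGS} and Dumas, Uppal and Wang
\cite{DUW}. They are also the state variables of the recursive method of Marcet and Marimon
\cite{MM}. These methods rely on convexity or on the existence of a saddle point. For
nonconvex problems in discrete time, Bloise and Siconolfi \cite{BS} and Shen, K\"ubler and
Zhou \cite{SKZ} show that such recursions compute the value of an enlarged problem, in which
public lotteries are allowed.

We do not enlarge the problem, and we assume no convexity of the dynamics or of the control
domain. The answer then depends on the nature of $\tau$.
\begin{enumerate}
\item[(i)] At a regime switch, an optimal control minimizes a weighted average \eqref{avg}
over all continuations, for any driver that is Lipschitz in $(y,z)$ (Theorem \ref{thA}). If
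$f$ is $C^1$ in $(y,z)$, the weight is the normalized value of the solution to
$d\bar\Gamma=\bar\Gamma(f_ydt+f_zdW)$. This process appears in \cite{HWX} as an integrating
factor in the last step of the proof of the maximum principle.

\item[(ii)] For every nonconcave Lipschitz driver $g(y,z)$, every chain, and every stopping
time that with positive probability falls in $(0,T)$ and is not a switch, there is a problem
in which no weight works (Theorem \ref{thB}). Concave drivers cause no difficulty, so this
gives a complete classification (Corollary \ref{cor}). The failure occurs in particular for
all convex drivers that are not affine, which model ambiguity aversion when costs are
minimized.

\item[(iii)] For bounded costs, the regret of an optimal control grows at most like the square
root of the time since the last switch, and the exponent is sharp (Theorem \ref{thC}).

\item[(iv)] Under further boundedness and continuity assumptions, the weighted value function
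is the unique bounded solution of a dynamic programming equation that runs from one switch to
the next (Theorem \ref{thD}). For convex drivers this is a saddle-point recursion of the type
in \cite{MM,SKZ}, and it gives the value of the original problem without lotteries.
\end{enumerate}

The proof of (i) uses a variation different from the spike variation. We change the control
on the whole remaining horizon, but only if the chain switches within a prescribed, finely
divided set of times. Such an event cannot be foreseen, so the classical chattering argument
\cite{Warga} makes the switching time act as a lottery. At other times no such lottery is
available. The examples in (ii) exploit this through Raiffa's observation \cite{Raiffa} that a
lottery can hedge ambiguity. To our knowledge, neither the classification nor the exact
recursion has appeared before. We use no result of \cite{HWX}. In particular, we need no
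derivatives in the state variables, and no $\FF^\alpha$-adaptedness of such derivatives.

Section 2 states the results. Section 3 treats switching times, and Section 4 treats the
times between switches. Section 5 proves the dynamic programming equation. Section 6 contains
concluding remarks, and standard tools are collected in the Appendix.

\section{Main results}

Let $V\subset\R^m$ be a nonempty Borel set. An \emph{admissible control} is an
$\FF$-predictable $V$-valued process with $\sup_t\E|v(t)|^8<\infty$. We denote by $\cH^2$ the
Hilbert space of real $\FF$-predictable processes $H$ with $\E\int_0^T|H|^2dt<\infty$.

\begin{assumption}\label{A1}
The coefficients are Borel. The functions $b,\sigma$ are Lipschitz in $(x,x')$, uniformly in
the other variables, and for some constants $K,L$,
\begin{gather*}
|b|+|\sigma|\le K(1+|x|+|x'|+|v|),\\
|f(t,x,x',0,0,v,i)|+|\Phi(x,x',i)|\le K(1+|x|^2+|x'|^2+|v|^2),\\
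|f(t,x,x',y,z,v,i)-f(t,x,x',\bar y,\bar z,v,i)|\le L(|y-\bar y|+|z-\bar z|).
\end{gather*}
\end{assumption}

\begin{assumption}\label{A2}
$|f(t,x,x',0,0,v,i)|+|\Phi(x,x',i)|\le B$ for some constant $B$.
\end{assumption}

\begin{assumption}\label{A3}
The set $V$ is bounded, $b,\sigma,f$ are continuous in $v$, and $f,\Phi$ are Lipschitz in
$(x,x')$, uniformly in the other variables.
\end{assumption}

Assumption \ref{A1} is weaker than the hypotheses of \cite{HWX}. Under it, \eqref{X} has a
unique solution with $\E\sup_t|X^v(t)|^8<\infty$, and \eqref{Y} has a unique square-integrable
solution. A control $\bar v$ is \emph{$\eps$-optimal} if $J(\bar v)\le J(v)+\eps$ for all
admissible $v$. We write $(\bar X,\bar Y,\bar Z)$ for its state processes.

Unless stated otherwise, a \emph{stopping time} is an $\FF^\alpha$-stopping time with values
in $[0,T]$. The set $\cV(\bar v,\tau)$ of \emph{continuations} of $\bar v$ at $\tau$ consists
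of the admissible controls that agree with $\bar v$ on $[0,\tau]$.

\begin{definition}
Let $\tau$ be a stopping time.

(i) It is a \emph{switching time} if $\alpha(\tau)\ne\alpha(\tau-)$ a.s.\ on $\{0<\tau<T\}$.

(ii) A \emph{weight} at $\tau$ is a nonnegative $\gamma\in L^2(\sF_\tau)$ with
$\E[\gamma|\sF^\alpha_\tau]=1$. The corresponding \emph{regret} of $\bar v$ is
\[
R(\bar v,\tau,\gamma)=\esssup_{v\in\cV(\bar v,\tau)}
\E\big[\gamma(\bar Y(\tau)-Y^v(\tau))\,\big|\,\sF^\alpha_\tau\big]\ge0 .
\]

(iii) It is a \emph{Bellman time} of the control problem if, whenever $v_n$ is
$\eps_n$-optimal and $\eps_n\to0$, there are weights $\gamma_n$ such that
$R(v_n,\tau,\gamma_n)\to0$ in probability.
\end{definition}

Item (iii) uses minimizing sequences because optimal controls need not exist. Our weights
will come from the set $\cD$ of solutions to
\begin{equation}\label{D}
d\Gamma(t)=\Gamma(t)\big(\beta(t)dt+\theta(t)dW(t)\big),\qquad\Gamma(0)=1,
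\end{equation}
where $\beta,\theta$ are $\FF$-predictable and $|\beta|,|\theta|\le L$.

\begin{theorem}\label{thA}
Let Assumption \ref{A1} hold.

{\rm(i)} Suppose that $\tau$ is a switching time, or that $\tau$ is any stopping time and $f$
is concave in $(y,z)$. If $\bar v$ is $\eps$-optimal, $\eps\ge0$, then there is $\Gamma\in\cD$
such that
\begin{equation}\label{bell}
\E\big[\Gamma(\tau)(Y^v(\tau)-\bar Y(\tau))\big]\ge-\eps,\qquad v\in\cV(\bar v,\tau).
\end{equation}
The weight $\gamma=\Gamma(\tau)/\E[\Gamma(\tau)|\sF^\alpha_\tau]$ satisfies
$\E R(\bar v,\tau,\gamma)\le e^{LT}\eps$.

{\rm(ii)} Suppose that $\bar v$ is optimal and that $f$ is $C^1$ in $(y,z)$. Let $\bar\Gamma$
solve \eqref{D} with $(\beta,\theta)=(f_y,f_z)$ evaluated along the optimal trajectory. Then,
for every switching time $\tau$ and every $v\in\cV(\bar v,\tau)$,
\begin{equation}\label{bellC1}
\E\big[\bar\Gamma(\tau)\bar Y(\tau)\,\big|\,\sF^\alpha_\tau\big]\le
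\E\big[\bar\Gamma(\tau)Y^v(\tau)\,\big|\,\sF^\alpha_\tau\big]\quad\text{a.s.}
\end{equation}
\end{theorem}

In the remaining cases the principle can fail in a strong sense. Every particle may prefer a
lottery between two other continuations to the one that was planned.

\begin{theorem}\label{thB}
Let $g:\R^2\to\R$ be Lipschitz and not concave, and let $\tau$ be a stopping time that is not
a switching time. There is a problem with $f=g(y,z)$, $d=3$, $V=[-1,1]$, $b=b(t,v)$,
$\sigma=\sigma(t)$ and smooth $\Phi=\Phi(x,x')$, satisfying Assumptions \ref{A1}--\ref{A3},
and there are $\eps_0,c>0$, with the following property. For every $\eps_0$-optimal $\bar v$
there exist $v_\pm\in\cV(\bar v,\tau)$, an $\sF^\alpha_\tau$-measurable $q\in[0,1]$ and
$A\in\sF^\alpha_\tau$ with $\PP(A)\ge c$ such that
\begin{equation}\label{dom}
qY^{v_+}(\tau)+(1-q)Y^{v_-}(\tau)\le\bar Y(\tau)-c\quad\text{a.s. on }A .
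\end{equation}
In particular, $R(\bar v,\tau,\gamma)\ge c$ on $A$ for every weight $\gamma$.
\end{theorem}

The two theorems together give the classification.

\begin{corollary}\label{cor}
Fix the chain, a stopping time $\tau$ and a Lipschitz function $g:\R^2\to\R$. The following
are equivalent.
\begin{enumerate}
\item[\rm(a)] $\tau$ is a Bellman time of every problem, in any dimension $d$, that satisfies
Assumption \ref{A1} and has a driver of the form $f=g(y,z)+f_0(t,x,x',v,i)$.
\item[\rm(b)] $g$ is concave, or $\tau$ is a switching time.
\end{enumerate}
\end{corollary}

Let $\tau_0=0$, and let $\tau_n$ be the $n$-th jump time of $\alpha$, or $\infty$ if there is
none. Put $\ell(t)=\max\{\tau_n:\tau_n\le t\}$, so that $t-\ell(t)$ is the age of the current
regime.

\begin{theorem}\label{thC}
Let Assumptions \ref{A1} and \ref{A2} hold and let $\bar v$ be optimal. For every stopping
time $\rho$ there is a weight $\gamma$ at $\rho$ such that
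\[
R(\bar v,\rho,\gamma)\le C\sqrt{\rho-\ell(\rho)}\quad\text{a.s.},
\]
where $C$ depends only on $L,B,T$. With a constant of this kind, the exponent $1/2$ cannot be
increased.
\end{theorem}

We turn to dynamic programming. Without loss of generality, $(W,\alpha)$ is the canonical
process and controls are predictable functionals of it. Under $\PP^{t,i}$, let the chain equal
$i$ on $[0,t]$ and have generator $\Lambda$ afterwards. For $\xi\in L^2(\sF^W_t;\R^d)$, let
$Y^{t,\xi,i,v}$ be given by \eqref{X}--\eqref{Y} on $[t,T]$ under $\PP^{t,i}$, with
$X(t)=\xi$. Define
\[
U(t,\xi,\gamma,i)=\inf_v\E\big[\gamma Y^{t,\xi,i,v}(t)\big],\qquad\gamma\in L^2_+(\sF^W_t).
\]
Then $\inf J=U(0,x_0,1,i_0)$.

For an $\FF^W$-predictable control $v$, consider the following system on $[t,T]$, in which the
regime is frozen at $i$:
\begin{equation}\label{frozen}
\left\{\begin{aligned}
dx&=b(s,x,\E x,v,i)ds+\sigma(s,x,\E x,v,i)dW,\\
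-dy&=\Big[f(s,x,\E x,y,z,v,i)+\sum_j\lambda_{ij}(\eta_j-y)\Big]ds-z\,dW,\\
x(t)&=\xi,\qquad y(T)=\Phi(x(T),\E x(T),i).
\end{aligned}\right.
\end{equation}
Here and below $j$ runs over the states with $\lambda_{ij}>0$. The family $\eta=(\eta_j)$
belongs to the Hilbert space $\mathbb H$ of square-integrable $\FF^W$-predictable processes on
$[t,T]$. Its component $\eta_j(s)$ stands for the cost profile after a switch to $j$ at time
$s$.

Let $\mathcal B$ be the class of functions $\Psi(t,\xi,\gamma,i)$ that are \emph{bounded}, in
the sense that $|\Psi|\le C\,\E\gamma$ for some $C$. Given $v$, call $\eta$
\emph{$\Psi$-feasible} if, for a.e.\ $s$ and all $j$,
\[
\E[\gamma'\eta_j(s)]\ge\Psi(s,x(s),\gamma',j)\quad\text{for all }\gamma'\in L^2_+(\sF^W_s).
\]
Finally, set
\[
\cT\Psi(t,\xi,\gamma,i)=\inf\big\{\E[\gamma y(t)]:\ v\text{ is $\FF^W$-predictable},\
\eta\text{ is $\Psi$-feasible}\big\}.
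\]
We write $e(s)=e^{-\lambda_i(s-t)}$, and $\cD_t$ for the set of $\FF^W$-adapted
$\Gamma\in\cD$ that equal $1$ on $[0,t]$.

\begin{theorem}\label{thD}
Let Assumptions \ref{A1}--\ref{A3} hold.

{\rm(i)} $U$ is the unique solution of $U=\cT U$ in $\mathcal B$. For every
$\Psi\in\mathcal B$ there is a constant $C$ such that
\[
|\cT^n\Psi-U|(t,\xi,\gamma,i)\le C\,\frac{(\lambda(T-t))^n}{n!}\,\E\gamma,\qquad n\ge1 .
\]

{\rm(ii)} $U(t,\xi,\gamma,i)$ depends on $(\xi,\gamma)$ only through their joint law.

{\rm(iii)} Suppose that $f$ is convex in $(y,z)$, with conjugate $f^*$ in these variables.
Then
\begin{equation}\label{saddle}
\begin{aligned}
U(t,\xi,\gamma,i)=\inf_v\max_{\Gamma\in\cD_t}\bigg\{
&\E\big[\gamma e(T)\Gamma(T)\Phi(x(T),\E x(T),i)\big]\\
&-\E\int_t^T\gamma e(s)\Gamma(s)f^*(s,x,\E x,\beta,\theta,v,i)ds\\
&+\sum_j\lambda_{ij}\int_t^Te(s)\,U(s,x(s),\gamma\Gamma(s),j)ds\bigg\},
\end{aligned}
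\end{equation}
where $v$ is $\FF^W$-predictable and $(\beta,\theta)$ are the coefficients of $\Gamma$.
\end{theorem}

\section{Variation at a switching time}

The following lemma says that no element of $\cD$ can follow a rapidly oscillating function of
a switching time.

\begin{lemma}\label{chat}
Let $h_n:[0,T]\to[-1,1]$ be Borel functions that converge weakly to $0$ in $L^2(0,T)$.

{\rm(i)} For each $a\in\cH^2$, we have
$\sup_{\Gamma\in\cD}\big|\E\int_0^T\Gamma a h_n\,dt\big|\to0$.

{\rm(ii)} Let $\tau>0$ be a switching time and let $\zeta\in L^2(\sF_\tau)$ vanish on
$\{\tau=T\}$. Then $\sup_{\Gamma\in\cD}\big|\E[\Gamma(\tau)\zeta h_n(\tau)]\big|\to0$.
\end{lemma}

\begin{proof}
(i) Put $A_n(t)=\int_0^tah_n\,ds$. Almost surely $A_n(t)\to0$ for all $t$, and
$|A_n|\le\int_0^T|a|ds\in L^2$. Integration by parts gives
\[
\E\int_0^T\Gamma\,dA_n=\E\Big[\Gamma(T)A_n(T)-\int_0^TA_n\beta\Gamma\,dt\Big].
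\]
By Lemma \ref{weights}(i), the right side is bounded in absolute value by
$C(\|A_n(T)\|_{L^2}+\|A_n\|_{\cH^2})$, uniformly in $\Gamma$. This tends to $0$ by dominated
convergence.

(ii) Let $N$ count the jumps of $\alpha$. Its intensity is at most $\lambda$. Since $\tau$ is a
switching time, every predictable $H$ satisfies
\begin{equation}\label{trace}
\E\big[H(\tau)^2\one_{\{\tau<T\}}\big]\le\E\int_0^TH^2dN\le\lambda\,\E\int_0^TH^2dt .
\end{equation}
Thus $H\mapsto\E[\zeta H(\tau)]$ is a bounded linear functional on $\cH^2$. It equals
$\E\int_0^TaH\,dt$ for some $a\in\cH^2$. Take $H=\Gamma h_n$ and apply (i).
\end{proof}

Given a probability vector $(p_1,\dots,p_k)$, divide $[0,T]$ into $n$ equal intervals, and
divide each of them into $k$ consecutive pieces in the proportions $p_1,\dots,p_k$. Let
$E^n_l$ be the union of the $l$-th pieces. Then $\one_{E^n_l}-p_l\to0$ weakly as
$n\to\infty$.

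\begin{proof}[Proof of Theorem \ref{thA}]
Since $\sF_0$ is trivial, either $\tau=0$ a.s., and the claims are immediate, or $\tau>0$ a.s.
Assume the latter. For $v\in\cV(\bar v,\tau)$ write $\zeta^v=Y^v(\tau)-\bar Y(\tau)$. By Lemma
\ref{local}, $\zeta^v=0$ on $\{\tau=T\}$.

(i) Let $\tau$ be a switching time. Take $v_1,\dots,v_k\in\cV(\bar v,\tau)$ and a probability
vector $(p_l)$. Let $v^n$ be the continuation that equals $v_l$ on $\{\tau\in E^n_l\}$. By
Lemma \ref{local}, $\zeta^{v^n}=\sum_l\one_{E^n_l}(\tau)\zeta^{v_l}$. Lemma
\ref{weights}(iii) provides $\Gamma^n\in\cD$ with
\[
-\eps\le J(v^n)-J(\bar v)=\sum_l\E\big[\Gamma^n(\tau)\zeta^{v_l}\one_{E^n_l}(\tau)\big].
\]
By Lemma \ref{chat}(ii), replacing $\one_{E^n_l}(\tau)$ by $p_l$ changes the right side by
$o(1)$. Therefore
\[
\max_{\Gamma\in\cD}\E[\Gamma(\tau)\zeta]\ge-\eps
\quad\text{for all }\zeta\in\conv\{\zeta^v:v\in\cV(\bar v,\tau)\}.
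\]
The set $\cD$ is convex and weakly compact by Lemma \ref{weights}(ii). So Lemma \ref{minimax}
gives one $\Gamma\in\cD$ that works for all $\zeta$, which is \eqref{bell}.

Now let $f$ be concave in $(y,z)$ and let $\tau$ be arbitrary. Take for $(\beta,\theta)$ the
supergradient of least norm of $f$ in $(y,z)$ along the trajectory of $\bar v$. It has a
predictable version, and $|\beta|,|\theta|\le L$. The integrand in \eqref{ito} is then
nonpositive. Hence $-\eps\le J(v)-J(\bar v)\le\E[\Gamma(\tau)\zeta^v]$, which is again
\eqref{bell}.

By Lemma \ref{local}, the family $\{-\E[\Gamma(\tau)\zeta^v|\sF^\alpha_\tau]\}_v$ is directed
upwards, and it contains $0$. By \eqref{bell} and monotone convergence, its essential supremum
has expectation at most $\eps$. Since $\E[\Gamma(\tau)|\sF^\alpha_\tau]\ge e^{-LT}$, the bound
on the regret follows.

(ii) Fix $v\in\cV(\bar v,\tau)$ and $p\in(0,1)$. Apply the construction above to
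$(v_1,v_2)=(v,\bar v)$ with proportions $(p,1-p)$. For $n=n(p)$ large enough, Lemma
\ref{chat}(ii) gives
\begin{equation}\label{smallp}
0\le\E\big[\Gamma^n(\tau)\zeta^v\one_{E^n_1}(\tau)\big]\le p\,\E[\Gamma^n(\tau)\zeta^v]+p^2 .
\end{equation}
On $[0,\tau]$ we may take the coefficients of $\Gamma^n$ to be the averages of $(f_y,f_z)$
over the segment from $(\bar Y,\bar Z)$ to $(Y^{v^n},Z^{v^n})$.

Let $p\to0$. By \eqref{trace}, $\PP(\tau\in E^n_1,\ \tau<T)\le\lambda Tp$, so
$\zeta^{v^n}\to0$ in $L^2$. By Lemma \ref{bsde}, $(Y^{v^n},Z^{v^n})\to(\bar Y,\bar Z)$ in
$dt\otimes\PP$-measure on $[0,\tau]$. The coefficients of $\Gamma^n$ therefore converge
boundedly in measure to those of $\bar\Gamma$ on $[0,\tau]$, and so
$\Gamma^n(\tau)\to\bar\Gamma(\tau)$ in $L^2$. Dividing \eqref{smallp} by $p$, we obtain
$\E[\bar\Gamma(\tau)\zeta^v]\ge0$. Apply this to the continuation that equals $v$ on a set
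$A\in\sF^\alpha_\tau$ and $\bar v$ elsewhere. This proves \eqref{bellC1}.
\end{proof}

\section{Between two switches}

\subsection{Proof of Theorem \ref{thB}}

Shortly before $\tau$, each particle receives a private shock. Shortly after $\tau$, the
population chooses a number $u\in[-1,1]$ through its mean. This number multiplies the shock,
and a small bonus rewards $|u|=1$. Before the shocks, nonconcavity of $g$ makes $|u|=1$ too
costly. After them, any weighted average of the costs is essentially concave in $u$, and so it
favors $|u|=1$.

\medskip\noindent\emph{Step 1: the data.}
Since $g$ is continuous and not concave, there are $p_0=(y_0,z_0)$ and $p_1=(y_1,z_1)$ such
that the even function
\[
\psi(u)=\tfrac12\big[g(p_0+up_1)+g(p_0-up_1)\big]
\]
satisfies $\kappa:=\frac12(\psi(1)-\psi(0))>0$. Choose $c_1\in(0,1)$ such that
\begin{equation}\label{c1}
\psi(u)-\kappa u^2\ge\psi(0)+\kappa/2\quad\text{whenever }0\le1-u^2\le c_1 .
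\end{equation}

The paths of $\alpha$ are piecewise constant and $\tau$ is not a switching time. Hence, for
some $r>0$, it has positive probability that $[\tau-2r,\tau+2r]\subset(0,T)$ and $\alpha$ is
constant on this interval. Let $s_0$ be a point in the support of the law of $\tau$ restricted
to that event. For small $\delta\in(0,1)$ with $3\delta\le r$, put $h=\delta^3$ and
\[
t_0=s_0-\delta-2h,\quad t_1=t_0+h,\quad t_2=t_1+\delta=s_0-h,\quad t_3=s_0+h,\quad t_4=s_0+2h.
\]
By the choice of $s_0$, the event
\[
A_0=\{t_2<\tau<t_3,\ \alpha\text{ is constant on }[t_0,\tau]\}\in\sF^\alpha_\tau
\]
has positive probability. Let $X(0)=0$ and
\[
dX_1=\one_{(t_0,t_1]}dW,\qquad dX_2=\one_{(t_1,t_2]}dW,\qquad dX_3=h^{-1}\one_{(t_3,t_4]}v\,dt .
\]
Let $\chi$ be the projection of $\R$ onto $[-1,1]$, and define
\[
\varsigma=\chi(h^{-3/2}X_1(T)),\qquad w=\chi(X_2(T)),\qquad u=\chi(\widehat X_3(T)),
\]
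\[
\phi=y_0+z_0w+u\varsigma(y_1+z_1w)-\kappa\delta u^2 .
\]
For every control, $u$ is $\sF^\alpha_{t_4}$-measurable, and $\phi$ is
$\sF_{t_4}$-measurable and bounded uniformly in $\delta$.

Let $G$ be the flow of $\dot y=-g(y,0)$ from $t_4$ to $T$. Then $G(\phi)$ is a bounded
Lipschitz function of $(X(T),\widehat X(T))$. Let $\Phi$ be a mollification of this function
at uniform distance at most $\delta^{3/2}$ from it. Below, $O(\cdot)$ and $C$ denote almost
sure bounds that do not depend on $\delta$ or on the control. By Lemma \ref{bsde}, the
mollification changes $Y^v$ by $O(\delta^{3/2})$. So in proving \eqref{before} and
\eqref{after} we may use the terminal value $G(\phi)$, for which $Y^v(t_4)=\phi$. Put
\[
\mu(t)=\E[u|\sF^\alpha_t],\qquad\nu(t)=\E[u^2|\sF^\alpha_t].
\]

\noindent\emph{Step 2: the cost before the shocks.}
Write $u$ as a $[-1,1]$-valued Borel function of the path $\alpha(\cdot\wedge t_4)$, and let
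$u_0$ be the same function of $\alpha(\cdot\wedge t_0)$. Then $u_0$ is
$\sF^\alpha_{t_0}$-measurable, and $u=u_0$ on the event $S$ that $\alpha$ is constant on
$[t_0,t_4]$. We claim that
\begin{equation}\label{before}
Y^v(t_0)=y_0+\delta\big(\psi(u_0)-\kappa u_0^2\big)+O(\delta^{3/2}).
\end{equation}
This is a short-time expansion of the kind used in \cite{BCHMP}.

Write $\E_0=\E[\,\cdot\,|\sF_{t_0}]$. Since $|x-\chi(x)|\le|x|^3$, Lemma \ref{bsde} allows us,
in this step, to replace $w$ by $X_2(T)$ in $\phi$. Let $(y,z)$ solve the BSDE on $[t_0,t_4]$
with driver $0$ and terminal value $\phi$. By the independence of $W$ and $\alpha$, for
$t\in(t_1,t_2)$,
\begin{equation}\label{yz}
y(t)=y_0+z_0X_2(t)+\mu(t)\varsigma\big(y_1+z_1X_2(t)\big)-\kappa\delta\nu(t),\qquad
z(t)=z_0+\mu(t-)\varsigma z_1 .
\end{equation}
The set $Q=[t_0,t_4]\setminus(t_1,t_2)$ has length $4h$, and
$\E_0[\sup|y|^2+\int|z|^2dt]\le C$. Hence
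\[
\E_0\Big(\int_Q|g(y,z)|dt\Big)^2\le Ch=C\delta^3,\qquad
\E_0\Big(\int_{t_1}^{t_2}|g(y,z)|dt\Big)^2\le C\delta^2 .
\]
Lemma \ref{bsde} now gives $\E_0[\sup|Y^v-y|^2+\int|Z^v-z|^2dt]\le C\delta^2$ on $[t_0,t_4]$.
By the Cauchy--Schwarz inequality,
$\E_0\int_{t_0}^{t_4}|g(Y^v,Z^v)-g(y,z)|dt\le C\delta^{3/2}$. It follows that
\begin{equation}\label{mid}
Y^v(t_0)=\E_0\phi+\E_0\int_{t_1}^{t_2}g(y,z)dt+O(\delta^{3/2}).
\end{equation}

We have $\E_0|\mu(t)-u_0|\le\E_0|u-u_0|\le2\PP(S^c|\sF_{t_0})\le C\delta$ for $t\ge t_0$. The
variables $\varsigma$ and $X_2(T)$ are centered, independent of each other, and independent of
$\sF_{t_0}\vee\sF^\alpha_T$. Thus $\E_0\phi=y_0-\kappa\delta u_0^2+O(\delta^2)$. Moreover
$\PP(\varsigma\ne\sgn X_1(T))\le h$, so \eqref{yz} yields
\[
\E_0\big|(y(t),z(t))-p_0-u_0\sgn(X_1(T))\,p_1\big|\le C\sqrt\delta,\qquad t\in(t_1,t_2).
\]
The sign is $\pm1$ with equal probabilities. Hence
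$\E_0g(y(t),z(t))=\psi(u_0)+O(\sqrt\delta)$, and \eqref{before} follows from \eqref{mid}.

\medskip\noindent\emph{Step 3: nearly optimal controls avoid $|u_0|=1$.}
Let $\bar v$ be $\eps$-optimal, and let $\bar u,\bar u_0,\bar\mu,\bar\nu$ be the associated
quantities. Put $D=\{1-\bar u_0^2\le c_1\}\in\sF^\alpha_{t_0}$. Let $v\in\cV(\bar v,t_0)$
vanish after $t_0$ on $D$ and equal $\bar v$ off $D$. By Lemma \ref{local}, \eqref{c1} and
\eqref{before}, for small $\delta$,
\[
Y^v(t_0)-\bar Y(t_0)\le-\tfrac14\kappa\delta\,\one_D .
\]
Parts (i) and (iii) of Lemma \ref{weights} give
$-\eps\le J(v)-J(\bar v)\le-\frac14\kappa\delta e^{-LT}\PP(D)$. Thus
\begin{equation}\label{PD}
\PP(D)\le4e^{LT}\eps/(\kappa\delta).
\end{equation}

\noindent\emph{Step 4: the cost after the shocks.}
On $A_0$ we have $t_4-\tau\le3h$. Since $\phi$ is bounded, Lemma \ref{bsde} and the
Cauchy--Schwarz inequality give $\E[\int_\tau^{t_4}|g(Y^v,Z^v)|dt\,|\,\sF_\tau]\le C\sqrt h$
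there. Also, on $A_0$ the values of $\varsigma$ and $w$ are known at time $\tau$. So, for every
control,
\begin{equation}\label{after}
Y^v(\tau)=y_0+z_0w+\mu(\tau)\varsigma(y_1+z_1w)-\kappa\delta\nu(\tau)+O(\delta^{3/2})
\quad\text{on }A_0 .
\end{equation}
Let $v_\pm$ equal $\bar v$ on $[0,\tau]$ and $\pm1$ afterwards. For these controls $u=\pm1$ on
$A_0$. With $q=(1+\bar\mu(\tau))/2$, formula \eqref{after} gives
\begin{equation}\label{gap}
\bar Y(\tau)-qY^{v_+}(\tau)-(1-q)Y^{v_-}(\tau)=\kappa\delta(1-\bar\nu(\tau))+O(\delta^{3/2})
\quad\text{on }A_0 .
\end{equation}
The event $A=A_0\setminus D$ belongs to $\sF^\alpha_\tau$, and on it
\[
1-\bar\nu(\tau)\ge(1-\bar u_0^2)\,\PP(S|\sF^\alpha_\tau)\ge c_1e^{-3\lambda h}.
\]
Fix $\delta$ so small that Step 3 applies and the right side of \eqref{gap} is at least
$\kappa\delta c_1/4$ on $A$. This choice does not depend on $\bar v$. Then use \eqref{PD} to
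choose $\eps_0$ such that $\PP(D)\le\PP(A_0)/2$. We obtain \eqref{dom} with
$c=\min\{\kappa\delta c_1/4,\PP(A_0)/2\}$.

Finally, multiply \eqref{dom} by a weight and condition on $\sF^\alpha_\tau$. Since $q$ is
$\sF^\alpha_\tau$-measurable, this gives $R(\bar v,\tau,\gamma)\ge c$ on $A$. \qed

\subsection{Proof of Theorem \ref{thC}}

We keep the weight that was in force at the last switch. Each $s_n=\tau_n\wedge T$ is a
switching time. Theorem \ref{thA}(i) gives a weight $\gamma_n$ at $s_n$ with zero regret. By
Lemma \ref{weights}(i), $\E[\gamma_n|\sF^\alpha_T]=1$ and $\E[\gamma_n^2|\sF^\alpha_T]\le C$.
Hence
\[
\gamma=\sum_n\one_{A_n}\gamma_n,\qquad A_n=\{\tau_n\le\rho<\tau_{n+1}\},
\]
is a weight at $\rho$.

Fix $v\in\cV(\bar v,\rho)$, an index $n$, and $A\in\sF^\alpha_\rho$ with $A\subset A_n$. Put
$\zeta=Y^v(\rho)-\bar Y(\rho)$. Then $|\zeta|\le C$ by Assumption \ref{A2} and Lemma
\ref{bsde}. Let $v'$ equal $v$ on $A$ and $\bar v$ off $A$. It is a continuation of $\bar v$ at
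$\rho'=\rho\vee s_n$, and hence at $s_n$. By Lemma \ref{local},
$Y^{v'}(\rho')-\bar Y(\rho')=\one_A\zeta$. Lemma \ref{weights}(iii) gives $\Gamma\in\cD$ with
\[
0\le\E\big[\gamma_n(Y^{v'}(s_n)-\bar Y(s_n))\big]
=\E\Big[\one_A\gamma_n\frac{\Gamma(\rho')}{\Gamma(s_n)}\zeta\Big].
\]
Conditioning on $\sF_{s_n}\vee\sF^\alpha_T$ and using Lemma \ref{weights}(i), we obtain
\[
-\E[\one_A\gamma\zeta]\le C\,\E\Big[\one_A\gamma_n\Big|\frac{\Gamma(\rho')}{\Gamma(s_n)}-1\Big|\Big]
\le C\,\E\big[\one_A\sqrt{\rho-\ell(\rho)}\big].
\]
Since $A$, $n$ and $v$ are arbitrary, the bound follows. The next example proves that it is
sharp. \qed

\begin{example}\label{ex}
Take a single regime, $d=1$, $T=2$, $V=[-1,1]$, $f=|z|$ and $\delta\in(0,1]$. Let $X(0)=0$ and
\[
dX=\one_{[0,\delta]}dW+\tfrac\delta8\one_{(1,2]}v\,dt,\qquad
\Phi(x,x')=u\sin\frac x{\sqrt\delta}-\frac{\sqrt\delta}4u^2,\quad u=\chi(8x'/\delta).
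\]
We may take $L=1$ and $B=2$ for all $\delta$. For each control, $u$ is deterministic, and the
terminal value differs from $u\sin(W(\delta)/\sqrt\delta)-\sqrt\delta u^2/4$ by at most
$\sqrt\delta|u|/8$. Compare with the linear driver $z\sgn u$, which gives $W$ the drift
$\sgn u$. Since $e^{-1/2}\sin\sqrt\delta\ge\sqrt\delta/2$, we get
\[
J(v)\ge|u|e^{-1/2}\sin\sqrt\delta-\frac{\sqrt\delta}8|u|-\frac{\sqrt\delta}4u^2\ge0 .
\]
So $\bar v\equiv0$ is optimal, and $\bar Y\equiv0$. Let $v_\pm$ be the continuations equal to
$\pm1$ after time $\delta$. Their terminal values are $\sF_\delta$-measurable and therefore
equal $Y^{v_\pm}(\delta)$. Hence
\[
\tfrac12\big(Y^{v_+}(\delta)+Y^{v_-}(\delta)\big)\le-\sqrt\delta/8 ,
\]
and $R(\bar v,\delta,\gamma)\ge\sqrt\delta/8$ for every weight $\gamma$.
\end{example}

\section{Dynamic programming along the switches}

In this section Assumptions \ref{A1}--\ref{A3} hold, and $(t,\xi,\gamma,i)$ is fixed. We
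decompose the problem at the first jump, as in the control of piecewise deterministic
processes \cite{Davis} and in the treatment of BSDEs with jumps in \cite{KL}.

A control under $\PP^{t,i}$ consists of two parts. The first is an $\FF^W$-predictable control
$v$, used up to $\tau_1$. The second is a jointly measurable family $(v^{s,j})$, where
$v^{s,j}$ is a control under $\PP^{s,j}$, used when the first switch occurs at time $s$ and
leads to $j$. Conversely, any such pair defines a control.

Let $x$ be the state in \eqref{frozen}. It coincides with $X$ up to $\tau_1$. On
$\{\tau_1\le T\}$, the $\sF_{\tau_1}$-measurable variable $Y(\tau_1)$ has the form
$\eta_{\alpha(\tau_1)}(\tau_1)$ with $\FF^W$-predictable processes $\eta_j$. Given
$(\tau_1,\alpha(\tau_1))=(s,j)$, the system on $[s,T]$ is the one started from $(s,x(s),j)$.
By uniqueness,
\begin{equation}\label{eta}
\eta_j(s)=Y^{s,x(s),j,v^{s,j}}(s)\quad\text{for a.e. }s .
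\end{equation}
For fixed $v$, let $\cA_v\subset\mathbb H$ be the set of all $\eta$ obtained in this way. Its
elements are uniformly bounded. It is stable under pasting along countable Borel partitions of
the set of pairs $(s,j)$. For $\eta\in\mathbb H$ put $F_v(\eta)=\E[\gamma y(t)]$, with $y$ from
\eqref{frozen}.

\begin{lemma}\label{first}
Let $\mathcal K_v$ be the closure of $\conv\cA_v+\mathbb H_+$ in $\mathbb H$, where
$\mathbb H_+$ is the cone of nonnegative elements. Then
\[
U(t,\xi,\gamma,i)=\inf_v\inf_{\cA_v}F_v,\qquad
\inf_{\cA_v}F_v=\inf_{\conv\cA_v}F_v=\inf_{\mathcal K_v}F_v .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be given by \eqref{eta}, and let $N_j$ count the jumps of $\alpha$ into $j$. The
process equal to $y$ before $\tau_1$ and to $\eta_{\alpha(\tau_1)}(\tau_1)$ at $\tau_1$ solves
the equation in \eqref{Y} on $[t,\tau_1\wedge T]$, with
\[
Z=z,\qquad dM=\sum_j(\eta_j-y)(dN_j-\lambda_{ij}ds).
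\]
Its terminal value is $Y(\tau_1\wedge T)$. By uniqueness $Y(t)=y(t)$, which proves the first
identity.

For $\eta,\eta'\in\mathbb H$, linearization as in Lemma \ref{weights}(iii) gives
$\Gamma\in\cD_t$ such that
\begin{equation}\label{linF}
F_v(\eta')-F_v(\eta)=\sum_j\lambda_{ij}\,\E\int_t^T\gamma e(s)\Gamma(s)(\eta'_j-\eta_j)(s)ds .
\end{equation}
Since $\E[\gamma^2\Gamma(s)^2]\le C\E\gamma^2$, the functional $F_v$ is Lipschitz and
nondecreasing. Let $\eta=\sum_lp_l\eta^l$ be a convex combination of elements of $\cA_v$. With
the sets $E^n_l$ of Section 3, $\tilde\eta^n=\sum_l\one_{E^n_l}\eta^l$ belongs to $\cA_v$. By
\eqref{linF} and Lemma \ref{chat}(i), $F_v(\tilde\eta^n)\to F_v(\eta)$. The remaining
identities follow.
\end{proof}

\begin{lemma}\label{support}
For every $\pi\in\mathbb H_+$,
\[
\inf_{\eta\in\cA_v}\langle\pi,\eta\rangle_{\mathbb H}=\sum_j\int_t^TU(s,x(s),\pi_j(s),j)\,ds .
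\]
\end{lemma}

\begin{proof}
For each $j$, choose a sequence $(v_{j,k})_k$ that is dense in the set of controls for
convergence in $dr\otimes\PP^{0,j}$-measure. Since
$\PP^{s,j}=\PP^{0,j}(\,\cdot\,|\tau_1>s)$, it is also dense under $dr\otimes\PP^{s,j}$ for
every $s$. By Assumption \ref{A3}, dominated convergence and the stability of the two
equations, $Y^{s,x(s),j,v'}(s)\in L^2$ depends continuously on the control $v'$.

Let $\eta^k\in\cA_v$ correspond to the family $v^{s,j}=v_{j,k}$. Then, for a.e.\ $s$,
\[
U(s,x(s),\pi_j(s),j)=\inf_k\E[\pi_j(s)\eta^k_j(s)].
\]
In particular, the integrand in the lemma is measurable. The inequality $\ge$ follows from
\eqref{eta}. For the converse, fix $\eps>0$ and choose for each $(s,j)$ the first $k$ that
comes within $\eps$ of the infimum. This choice is measurable. Pasting the $\eta^k$
accordingly and letting $\eps\to0$ completes the proof.
\end{proof}

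\begin{proof}[Proof of Theorem \ref{thD}]
(i) We have $U\in\mathcal B$ because the processes $Y$ are uniformly bounded. By \eqref{eta},
each element of $\cA_v$ is $U$-feasible.

Conversely, each $U$-feasible $\eta$ lies in $\mathcal K_v$. Otherwise the Hahn--Banach theorem
gives $\pi\in\mathbb H$ with
$\langle\pi,\eta\rangle<\inf_{\mathcal K_v}\langle\pi,\cdot\rangle$. Since
$\mathcal K_v+\mathbb H_+\subset\mathcal K_v$, we must have $\pi\ge0$. But then feasibility and
Lemma \ref{support} give $\langle\pi,\eta\rangle\ge\inf_{\cA_v}\langle\pi,\cdot\rangle$, a
contradiction. Lemma \ref{first} now shows that $U=\cT U$.

Suppose that $\Psi,\Psi'\in\mathcal B$ satisfy
$|\Psi-\Psi'|(s,\cdot,\gamma',\cdot)\le c(s)\E\gamma'$ for a continuous $c\ge0$. If $\eta$ is
feasible for one of them, then $(\eta_j+c)_j$ is feasible for the other. By \eqref{linF},
\[
|\cT\Psi-\cT\Psi'|(t,\xi,\gamma,i)\le\lambda\,\E\gamma\int_t^Te^{L(s-t)}c(s)ds .
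\]
Take $\Psi'=U$, start from $c(s)=Ce^{L(T-s)}$, and iterate. This shows that
$\cT^n\Psi\in\mathcal B$ and
\[
|\cT^n\Psi-U|\le Ce^{L(T-t)}\frac{(\lambda(T-t))^n}{n!}\E\gamma .
\]
The estimate and the uniqueness follow.

(ii) There is nothing to prove for $t=0$. Let $t>0$, and let $(\xi,\gamma)$ and
$(\xi',\gamma')$ have the same law. Suppose first that they take finitely many values. Wiener
space on $[0,t]$ is an atomless standard probability space, so an invertible
measure-preserving map of it carries one pair to the other. Apply this map to the path of $W$
on $[0,t]$, and leave the later increments and the chain unchanged. This maps the controls on
$(t,T]$ bijectively to themselves and matches the costs, so the two values agree.

In general, approximate both pairs by applying the same finitely valued functions to them.
The function $U$ is continuous in $(\xi,\gamma)\in L^2\times L^2$ by the Lipschitz assumptions,
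so the equality passes to the limit.

(iii) Fix $v$, and for $\Gamma\in\cD_t$ and $\eta\in\conv\cA_v$ put
\[
\mathcal L(\Gamma,\eta)=\E\Big[\gamma e(T)\Gamma(T)\Phi+\sum_j\lambda_{ij}\int_t^T\gamma e\Gamma\eta_j\,ds\Big],
\qquad
\Pi(\Gamma)=\E\int_t^T\gamma e\Gamma f^*(\beta,\theta)\,ds ,
\]
with the other arguments as in \eqref{saddle}. It\^o's formula for $e\Gamma y$ and Fenchel's
inequality give $F_v(\eta)\ge\mathcal L(\Gamma,\eta)-\Pi(\Gamma)$. Equality holds when
$(\beta,\theta)$ is a subgradient of $f$ at $(y,z)$. Thus
\[
F_v(\eta)=\max_{\Gamma\in\cD_t}\{\mathcal L(\Gamma,\eta)-\Pi(\Gamma)\},
\]
which is the dual representation of \cite{EPQ}.

The function $\mathcal L$ is bounded, affine in each variable, and weakly continuous in
$\Gamma$. Moreover,
\[
\Gamma f^*(\beta,\theta)=\sup_{y,z}\{(\beta\Gamma)y+(\theta\Gamma)z-\Gamma f(y,z)\}\ge-B\Gamma .
\]
So $\Pi$ is convex in the coordinates of Lemma \ref{weights}(ii). By Fatou's lemma it is
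strongly, and hence weakly, lower semicontinuous. Because $\mathcal L$ is bounded, all maxima
over $\Gamma$ may be restricted to one sublevel set of $\Pi$, which is convex and weakly
compact. Lemma \ref{minimax} gives
\[
\inf_{\conv\cA_v}F_v=\max_{\Gamma\in\cD_t}\Big\{\inf_{\eta\in\cA_v}\mathcal L(\Gamma,\eta)-\Pi(\Gamma)\Big\}.
\]
Apply Lemma \ref{support} with $\pi_j=\lambda_{ij}\gamma e\Gamma$, and use the positive
homogeneity of $U$ in the weight. Together with Lemma \ref{first}, this proves \eqref{saddle}.
\end{proof}

\section{Concluding remarks}

i) The weight cannot be dropped, even at a switch and for a linear driver. Take $T=2$,
$V=[-1,1]$, $f=z$, $X_1(T)=W(1)$ and $X_2(T)=\int_1^2v\,dt$. Let
$\Phi=u\sin X_1(T)+u^2/2$ with $u=\widehat X_2(T)$. Girsanov's theorem gives
$J=\E[ue^{-1/2}\sin1+u^2/2]$, so $\bar v\equiv-e^{-1/2}\sin1$ is optimal. On $\{0<\tau<1\}$,
the plain average $\E[Y^v(\tau)|\sF^\alpha_\tau]$ is minimized only by the different value
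$u=-e^{-1/2}\sin(1-\tau)$.

ii) The proof of Theorem \ref{thA} compares $\bar v$ only with its continuations at $\tau$. If
$f$ is convex and $C^1$ in $(y,z)$, then \eqref{ito} gives
$J(v)-J(\bar v)\ge\E[\bar\Gamma(\tau)(Y^v(\tau)-\bar Y(\tau))]$ for all of them. So for such
drivers, and at a switching time, \eqref{bellC1} is necessary and sufficient for $\bar v$ to
minimize $J$ over $\cV(\bar v,\tau)$.

iii) The recursion in Theorem \ref{thD} cannot in general be stopped at a deterministic time.
In Example \ref{ex}, the profile $\frac12(Y^{v_+}(\delta)+Y^{v_-}(\delta))$ satisfies all the
feasibility inequalities defined by $U$ at time $\delta$. Used as a terminal value at $\delta$,
it gives a cost of at most $-\sqrt\delta/8$, while the true value is $0$.

\section{Appendix}

\subsection{Two standard results}

The first result is the $L^2$ theory of BSDEs in a general filtration; see \cite{EPQ,KP}.

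\begin{lemma}\label{bsde}
Let $\tau\le\rho\le T$ be $\FF$-stopping times. Let $\xi\in L^2(\sF_\rho)$, and let $F$ be a
progressively measurable driver that is $L$-Lipschitz in $(y,z)$, with
$\E\int_0^T|F(t,0,0)|^2dt<\infty$. Then the BSDE
\[
-dY=F(t,Y,Z)dt-Z\,dW-dM,\qquad Y(\rho)=\xi,
\]
with $M$ orthogonal to $W$, has a unique square-integrable solution. If $(Y',Z')$ corresponds
to other such data $(\xi',F')$, then, with $C=C(L,T)$,
\[
\E\Big[\sup_{[\tau,\rho]}|Y-Y'|^2+\int_\tau^\rho|Z-Z'|^2dt\,\Big|\,\sF_\tau\Big]
\le C\,\E\Big[|\xi-\xi'|^2+\Big(\int_\tau^\rho|F-F'|(t,Y',Z')dt\Big)^2\Big|\,\sF_\tau\Big].
\]
\end{lemma}

\begin{lemma}[Fan \cite{Fan}]\label{minimax}
Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space,
and let $\mathcal C$ be a nonempty convex set. Let
$\mathcal L:\mathcal K\times\mathcal C\to\R$ be concave and upper semicontinuous in the first
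variable and convex in the second. Then
$\inf_{\mathcal C}\max_{\mathcal K}\mathcal L=\max_{\mathcal K}\inf_{\mathcal C}\mathcal L$.
\end{lemma}

\subsection{Pasting and linearization}

By independence, $W$ is a Brownian motion in the filtration $(\sF_t\vee\sF^\alpha_T)$. Also,
$\E[\zeta|\sF^\alpha_\tau]=\E[\zeta|\sF^\alpha_T]$ for every stopping time $\tau$ and every
$\zeta\in L^1(\sF_\tau)$. In particular $\widehat X(t)=\E[X(t)|\sF^\alpha_T]$, and we use its
continuous version. Assumption \ref{A1} is in force below.

\begin{lemma}\label{local}
Let $\tau$ be a stopping time.

{\rm(i)} If $v\in\cV(\bar v,\tau)$, then $(X^v,\widehat X^v)=(\bar X,\widehat{\bar X})$ on
$[0,\tau]$.

{\rm(ii)} Let $v_1,\dots,v_k\in\cV(\bar v,\tau)$ and let $A_1,\dots,A_k\in\sF^\alpha_\tau$ be a
partition. Then $v=\sum_l\one_{A_l}v_l$ belongs to $\cV(\bar v,\tau)$, and
$Y^v(\tau)=\sum_l\one_{A_l}Y^{v_l}(\tau)$.
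\end{lemma}

\begin{proof}
Suppose that two controls agree on $[0,\rho]$, where $\rho$ is any $\sF^\alpha_T$-measurable
time. Gronwall's lemma, applied to $\E[|X(t)-X'(t)|^2|\sF^\alpha_T]$, shows that their states
and conditional means agree on $[0,\rho]$. Taking $\rho=\tau$ gives (i).

In (ii), $v$ is predictable because it equals $\bar v$ on $[0,\tau]$ and
$A_l\in\sF^\alpha_\tau$. Taking $\rho=T\one_{A_l}$ shows that the BSDEs for $v$ and $v_l$ have
the same data on $A_l$. Now apply Lemma \ref{bsde} on $[\tau,T]$.
\end{proof}

\begin{lemma}\label{weights}
Let $\tau\le\rho$ be stopping times.

{\rm(i)} There is $C=C(L,T)$ such that, for all $\Gamma\in\cD$,
\begin{gather*}
e^{-LT}\le\E[\Gamma(\tau)|\sF^\alpha_T]\le e^{LT},\qquad
\E\big[\sup_t\Gamma(t)^2\,\big|\,\sF^\alpha_T\big]\le C,\\
\E\big[|\Gamma(\rho)/\Gamma(\tau)-1|^2\,\big|\,\sF_\tau\vee\sF^\alpha_T\big]\le C(\rho-\tau).
\end{gather*}

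{\rm(ii)} The map $\Gamma\mapsto(\beta\Gamma,\theta\Gamma)$ identifies $\cD$ and $\cD_t$ with
convex, weakly compact subsets of $\cH^2\times\cH^2$. In these coordinates,
$\Gamma(\tau)\in L^2$ and $\Gamma\in\cH^2$ are affine and weakly continuous.

{\rm(iii)} Let $v\in\cV(\bar v,\tau)$. Let $\Delta Y,\Delta Z,\Delta f$ be the differences of
$Y$, $Z$ and the driver along $v$ and along $\bar v$. For every $\Gamma\in\cD$,
\begin{equation}\label{ito}
\Gamma(t)\Delta Y(t)+\int_0^t\Gamma\,(\Delta f-\beta\Delta Y-\theta\Delta Z)\,ds
\quad\text{is a martingale on }[0,\tau].
\end{equation}
There is $\Gamma\in\cD$ for which the integrand vanishes on $[0,\tau]$. For this $\Gamma$,
$J(v)-J(\bar v)=\E[\Gamma(\tau)\Delta Y(\tau)]$.
\end{lemma}

\begin{proof}
(i) These are the usual estimates for \eqref{D} in the enlarged filtration, in which $\tau$
and $\rho$ are known at time $0$.

(ii) The image of $\cD$ is the set of pairs $(a,c)$ such that $|a|,|c|\le L\Gamma$ a.e., where
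$\Gamma=1+\int_0^\cdot a\,ds+\int_0^\cdot c\,dW$. This set is closed and convex, and it is
bounded by (i). The image of $\cD_t$ is its intersection with a closed subspace. The last claim
follows from the formula for $\Gamma$.

(iii) Formula \eqref{ito} follows from It\^o's formula and the orthogonality of $M$ and $W$.
The local martingale is a martingale because its supremum is integrable. By Lemma
\ref{local}(i), $|\Delta f|\le L(|\Delta Y|+|\Delta Z|)$ on $[0,\tau]$. So the usual difference
quotients give predictable $\beta,\theta$, bounded by $L$, with
$\Delta f=\beta\Delta Y+\theta\Delta Z$ a.e.\ on $[0,\tau]$.
\end{proof}

\end{document}
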